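# A safeguarded quasi-Newton penalty decomposition algorithm for sparse bound-constrained optimization: whole-sequence convergence and a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of a nonconvex function over the vectors of a bounded box that have at most $s$ nonzero entries. We give a deterministic safeguarded quasi-Newton penalty decomposition algorithm for objectives whose derivatives of order $p-1$ are Lipschitz continuous, where $p\ge2$. The whole sequence of its returned points converges to a basic feasible point, without a Kurdyka–Łojasiewicz inequality or a constraint qualification. After $N$ evaluations, the stationarity residual of the returned point is $O(N^{-\theta})$, where $\theta=\min\{1/2,\,p/(s-1)\}$. Conversely, for $s\ge3$, no method can guarantee both convergence and a prescribed residual bound $o(N^{-p/(s-1)})$ for all $C^p$ objectives. Hence, on $C^p$, convergence is compatible with the classical $O(\varepsilon^{-2})$ complexity if and only if $s\le2p+1$. The safeguard samples grids, only evaluations are counted, and no rate is claimed for the distance to the limit.

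## 1 Introduction

Models in statistics and signal processing often limit both the number and the size of their nonzero variables. The solution is then read as a list of selected features and their weights. A small stationarity residual does not ensure that this list settles down as the computation continues. That requires convergence of the returned points themselves.

### 1.1 Problem Definition

We consider
$$\min_{y\in C}f(y),\qquad C:=\{y\in C_b:\|y\|_0\le s\},\qquad C_b:=\{y\in\mathbb R^n:l\le y\le u\}.\tag{P}$$
Here $1\le s<n$, and the bounds are finite with $l_i\le0\le u_i$ and $l_i<u_i$. We write $g=\nabla f$ and $m=\max\{s-1,1\}$. One *evaluation* returns $f$ and $g$ at one point.

Mousavi, Kimiaei and Babaie-Kafaki [10] proposed a diagonal quasi-Newton penalty decomposition algorithm, PDA-QN, for (P) with $f\in C^2$. Their main result [10, Theorem 4.2] asserts that a subsequence converges to a feasible point, which is Lu–Zhang stationary if Robinson's constraint qualification holds there. Later work gives stronger stationarity of all accumulation points [4, 11]. Known convergence results for the whole sequence of a descent method use additional structure, usually the Kurdyka–Łojasiewicz (KL) property [2, 15]. Even $C^\infty$ functions can lack this property.

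### 1.2 Main Contributions

#### 1.2.1 Algorithmic Features

The new algorithm, CPDA-QN, keeps diagonal Hessian approximations and two closed-form subproblems. It adds a descent test and a safeguard. The safeguard computes a convergent sequence of *anchors*, restarts the descent from points near the current anchor, and returns the nearest sufficiently stationary point.

#### 1.2.2 Whole-Sequence Convergence

Suppose that the Hessian approximations are nonnegative and bounded.

(i) For every $f\in C^1$, the anchors converge to a basic feasible point (Theorem 4.1).

(ii) If the derivatives of order $p-1$ are Lipschitz, $p\ge2$, then the returned points converge to the same point. Their residual after $N$ evaluations is $O(N^{-\theta})$, with $\theta=\min\{1/2,p/m\}$ (Theorem 4.2).

In particular, for every $C^\infty$ objective and every $s$, we obtain whole-sequence convergence together with the $O(\varepsilon^{-2})$ complexity order of [11].

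#### 1.2.3 Sharpness and Scope

For $s\ge2p+1$, no convergent method has a better exponent, even if it is randomized and uses all available derivatives (Theorem 5.1). Under the $C^2$ assumption of [10], convergence at the classical rate is therefore possible exactly when $s\le5$. To our knowledge, both this trade-off and its threshold are new.

Convergence alone can be obtained by grid search, so the main content is the exact residual rate that can accompany it. The results are theoretical. The safeguard may need a number of evaluations exponential in $s$ before it takes effect, although the residual bound holds from the early stages on.

### 1.3 Paper Organization

Section 2 reviews optimality conditions and earlier methods. Section 3 presents the algorithm, Section 4 states its convergence properties, and Section 5 shows that they are sharp. The proofs are in the Appendix.

## 2 Preliminaries and Methodological Foundations

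### 2.1 Optimality Conditions for Problem (P)

**Definition 2.1.** The *reduced gradient* $\hat g(y)$ has the components $\min\{g_i(y),0\}$ if $y_i=l_i$, $\max\{g_i(y),0\}$ if $y_i=u_i$, and $g_i(y)$ otherwise.

**Definition 2.2.** For $y\in C$, let $I(y)$ be the support of $y$ if $\|y\|_0=s$, and $\{1,\dots,n\}$ otherwise. The *residual* of $y$ is
$$\chi(y):=\|\hat g(y)_{I(y)}\|.$$
The point $y$ is *basic feasible* (BF) if $\chi(y)=0$.

The test $\chi(y)\le\varepsilon$ implies the stopping test (10) of [10]. A point fails to be BF exactly when it has a feasible descent direction $\pm e_i$. For (P), BF points are the Bouligand stationary points [4, Proposition 2.3]. They satisfy the weaker Lu–Zhang conditions [8], which require $\hat g$ to vanish on some set of $s$ indices containing the support.

**Definition 2.3** (cf. [3]). A point $y\in C$ is *stationary with constant $K$* if
$$g(y)^T(y'-y)+\tfrac K2\|y'-y\|^2\ge0\qquad\text{for all }y'\in C.$$

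### 2.2 Existing Methods and Their Limitations

Projected gradient descent accumulates at Bouligand stationary points for $f\in C^1$ [13]. With a Lipschitz gradient, so does the exchange method of [4]. The safeguarded penalty decomposition method of [11] has BF accumulation points on permutation-symmetric sets, and it has complexity $O(\varepsilon^{-2})$. These guarantees do not imply convergence, since descent trajectories of a smooth function can accumulate on a whole circle [1].

PDA-QN itself has to be modified, because part (iii) of [10, Theorem 4.2] fails under its stated assumptions. A similar quadratic illustrates a failure of descent in [11, Example 3.4].

**Example 2.1.** Take $s=1$, $C_b=[-1,1]^2$, $f(y)=2\|y\|^2$ and $H^{(j)}=I$. Use inner tolerances in $(0,1]$, and let all initial points be $(1,0)$. Assumptions 1 and 2 of [10] hold, and all second components remain zero.

Let $z$ be the first component of the model center. The inner loop ends with first components $x,y$, where $y$ is the projection of $x$ onto $[-1,1]$ and
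$$|x+\rho(x-y)+3z|\le1 .$$
If $|z|\ge1$, this forces $xz<0$ and $1<|x|\le1+3|z|/(1+\rho)$. The next center is $x$, and $\rho\to\infty$. Hence the accumulation points are $(\pm1,0)$. Robinson's condition holds at both, but they have full support and $\chi=4$.

## 3 A Convergent Quasi-Newton Penalty Decomposition Method

### 3.1 Closed-form Solution of the Two Subproblems

Let $y\in C$ and $\rho>0$, and let $H$ be diagonal with entries $h_i\ge0$. We center the first subproblem of [10] at $y$ and solve the second in the matching norm:
$$x=y-(H+\rho I)^{-1}g(y),\qquad y^+\in\operatorname*{argmin}_{y'\in C}\,(y'-x)^T(H+\rho I)(y'-x).\tag{1}$$
Completing the square shows that $d=y^+-y$ maximizes
$$-g(y)^Td-\tfrac12d^T(H+\rho I)d\qquad\text{subject to } y+d\in C.\tag{2}$$
We call the maximum value $\mathrm{pred}$. It is nonnegative and nonincreasing in $\rho$.

As in [10, Lemma 3.1], the point $y^+$ is explicit. Let $c$ be the projection of $x$ onto $C_b$. Replacing $y'_i=0$ by $y_i'=c_i$ lowers the objective in (1) by $(h_i+\rho)(x_i^2-(x_i-c_i)^2)\ge0$. Thus $y^+$ equals $c$ on $s$ indices with the largest such gains, and is zero elsewhere.

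Fix an ordered finite family of boxes, called *cells*, whose union is $C$. Each cell has $s$ free coordinates, and its other coordinates are zero. The cells may be as small as desired. The safeguard uses only the family $\mathcal A$ of cells that the descent has activated.

**Algorithm 1: the descent routine $\mathrm{PD}(v,\varepsilon,N)$**

The run is cut off when it would need more than $N$ evaluations.

1. Set $y=v$ and evaluate there.
2. Choose a diagonal Hessian approximation $H$ and set $\rho=\rho_0$.
3. Compute $y^+$, $d$ and $\mathrm{pred}$ from (1) and (2), and evaluate at $y^+$.
4. If $f(y^+)>f(y)-\frac12\mathrm{pred}-\frac\rho4\|d\|^2$, double $\rho$ and go to line 3.
5. Accept $y\leftarrow y^+$, and add to $\mathcal A$ the first cell containing $y$.
6. If $\chi(y)\le\varepsilon$, stop *with success* at $y$. Otherwise go to line 2.

### 3.2 Main Algorithmic Aspects of the Safeguard

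**Anchors.** Bisect each active cell $\ell$ times in all its free coordinates. A subcell has an address $(B,a_1,\dots,a_\ell)$, where $B\in\mathcal A$ and $a_j\in\{1,\dots,2^s\}$ records the choice at the $j$th bisection.

Given a budget $N$, take the largest $\ell\ge0$ with $|\mathcal A|2^{s\ell}\le N$ and evaluate $f$ at all subcell centers. Among the centers whose values are within $2^{-\ell/2}$ of the smallest, the *anchor* is the one with the lexicographically first address. If no such $\ell$ exists, the anchor is the initial point. This adapts the classical leftmost-branch selection from computability theory.

**Section search.** The *sections* at radius $\delta$ around $z$ are the nonempty boxes
$$\{y\in B:\ \|y-z\|_\infty\le\delta,\ y_j=z_j\pm\delta\},$$
one for each $B\in\mathcal A$, each free coordinate $j$ of $B$, and each sign. There are at most $2s|\mathcal A|$ of them, each of dimension at most $s-1$.

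Given a budget $N'$, let $M$ be the largest integer with $2s|\mathcal A|(pM)^m\le N'$. The search is skipped if $M=0$. Otherwise, divide every section into $M$ equal parts in each direction. On each piece, interpolate $f$ by a tensor-product polynomial, using $p$ equispaced nodes per direction. Return a point that minimizes these interpolants, over all pieces, to within $(\delta/M)^p$. This minimization needs no evaluations.

Minimization by interpolation is classical [12]. Searching on hyperplanes is the idea behind the trapping methods [14, 5, 7, 16], which find one approximately stationary point for a given tolerance.

**Algorithm 2: CPDA-QN**

*Tuning parameters:* $\rho_0>0$, an integer $p\ge2$, and $\theta=\min\{1/2,p/m\}$.

*Input:* $y^{(0)}\in C$. Initially $\mathcal A$ consists of one cell containing $y^{(0)}$.

For $k=1,2,\dots$, set $N=2^k$ and perform the following stage.

1. Run $\mathrm{PD}(y^{(0)},N^{-\theta},N)$. Among $y^{(0)}$ and the points accepted in this run, let $w$ have the least residual. Set $\varepsilon_k=\max\{N^{-\theta},\chi(w)\}$.
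2. Compute the anchor $z^{(k)}$ with budget $N$.
3. Run $\mathrm{PD}(z^{(k)},\varepsilon_k,N)$.
4. For $i=1,\dots,k$, set $N_i=\lfloor N/(i(i+1))\rfloor$. Search the sections at radius $2^{-i}$ around $z^{(k)}$ with budget $N_i$. If the search gives a point $v$, run $\mathrm{PD}(v,\varepsilon_k,N_i)$.
5. Among $w$ and the end points of the successful runs in lines 3 and 4, return a point $y^{(k)}$ nearest to $z^{(k)}$.

Since $\sum_iN_i\le N$, a stage uses at most $5N$ evaluations. Thus $y^{(k)}$ is returned within $10\cdot2^k$ evaluations, all at feasible points. No Lipschitz constant is required as input.

## 4 Convergence Analysis

**Assumption 1 (objective).** The function $f$ is continuously differentiable near $C_b$.

**Assumption 2 (Hessian approximation).** The diagonal entries of all matrices $H$ lie in $[0,\lambda]$.

These two assumptions hold throughout this section. They suffice for the anchors to converge.

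**Theorem 4.1.** The whole sequence $\{z^{(k)}\}$ converges to a BF point $y^*$. This point minimizes $f$ over the union $E$ of all cells that are ever activated.

The residual of the anchors has no guaranteed rate. For the returned points we use the following condition, which holds for every $f\in C^p$.

**Assumption 3 (smoothness of order $p$).** The function $f$ is $C^{p-1}$ near $C_b$, and its derivatives of order $p-1$ are Lipschitz on $C_b$.

Then $g$ has a Lipschitz constant $L$ on $C_b$. Put
$$\bar\rho=\max\{\rho_0,4L\},\quad b=1+\lceil\log_2(\bar\rho/\rho_0)\rceil,\quad \Lambda=L+\lambda+\bar\rho,\quad \Delta=f(y^{(0)})-\min_Cf .$$

**Lemma 4.1.** Under Assumption 3, each step of Algorithm 1 needs at most $b$ evaluations, is accepted with $\rho\le\bar\rho$, and satisfies
$$f(y)-f(y^+)\ge\tfrac{\rho_0}4\|d\|^2,\qquad\chi(y^+)\le\Lambda\|d\|.\tag{3}$$
If $f\ge f(v)-e$ at $v$ and at all accepted points of $\mathrm{PD}(v,\varepsilon,N)$, then:

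(i) each step has length at most $2\sqrt{e/\rho_0}$;

(ii) the run succeeds if $N\ge1+b\,(1+4\Lambda^2e/(\rho_0\varepsilon^2))$;

(iii) its total length is at most $4\Lambda e/(\rho_0\varepsilon)+2\sqrt{e/\rho_0}$.

We can now state the main result.

**Theorem 4.2.** Under Assumptions 1–3, CPDA-QN has the following properties.

(i) For every $k$ with $2^k>b$,
$$\chi(y^{(k)})\le\max\Big\{2^{-k\theta},\ 4\Lambda\sqrt{b\Delta/\rho_0}\;2^{-k/2}\Big\}.$$
Hence the last point returned within $N$ evaluations has residual $O(N^{-\theta})$.

(ii) The whole sequence $\{y^{(k)}\}$ converges to the BF point $y^*$ of Theorem 4.1.

(iii) The point $y^*$ is stationary with constant $\lambda+\bar\rho$.

The constant in (i) depends only on $L$, $\lambda$, $\rho_0$ and $\Delta$. It does not involve $n$, the cells, or the higher derivatives.

## 5 Sharpness of the Rate

A *method* is a measurable, possibly randomized rule that queries points of $\mathbb R^n$ adaptively and reports a point $y_N\in C$ after $N$ queries. A query may reveal the whole germ of $f$ at the queried point, and hence every derivative that exists there.

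**Theorem 5.1.** Let $3\le s<n$, $p\ge2$ and $C_b=[0,1]^n$. Let $r(N)>0$ satisfy $r(N)=o(N^{-p/(s-1)})$. For every method there is an $f\in C^p(\mathbb R^n)$ such that, with probability one, either $\{y_N\}$ does not converge or $\chi(y_N)>r(N)$ for infinitely many $N$.

**Corollary 5.1.** Fix $p\ge2$ and $1\le s<n$. The following statements are equivalent.

(i) For every box as in (P), some method yields a convergent sequence $\{y_N\}$ with $\chi(y_N)=O(N^{-1/2})$ for every $f\in C^p$. The constant may depend on $f$.

(ii) $s\le2p+1$.

Theorem 4.2 shows that (ii) implies (i). If $s>2p+1$, Theorem 5.1 with $r(N)=N^{-\alpha}$ and $p/(s-1)<\alpha<1/2$ rules out (i).

## 6 Conclusion

With a safeguard, quasi-Newton penalty decomposition returns a sequence converging to a single BF point of (P) for every $C^p$ objective, $p\ge2$. Neither the KL property nor a constraint qualification is needed. For $s\le2p+1$, the classical $O(\varepsilon^{-2})$ evaluation bound is retained. For larger $s$ the bound becomes $O(\varepsilon^{-(s-1)/p})$, and no convergent method can improve this exponent.

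## Appendix

### A.1 Proof of Theorem 4.1

The family $\mathcal A$ only grows and there are finitely many cells. We therefore consider only $k$ so large that $\mathcal A$ no longer changes. All starting points and accepted points lie in $E$. Let $f^*=\min_Ef$ and $G=\max_{C_b}\|g\|$.

*Convergence.* The space $\mathcal A\times\{1,\dots,2^s\}^{\mathbb N}$ of infinite addresses is compact. The map $\xi$ that sends an address to the common point of its nested subcells is continuous and onto $E$. The addresses of minimizers of $f$ on $E$ thus form a nonempty closed set, which has a lexicographically first element $a^*$.

The depth $\ell$ used at stage $k$ tends to infinity. The center of the depth-$\ell$ subcell of $a^*$ has value $f^*+O(2^{-\ell})$. For large $k$, this is within $2^{-\ell/2}$ of the smallest sampled value.

Let $a^{(k)}$ be the address of $z^{(k)}$, padded with ones. It follows that
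$$a^{(k)}\le_{\rm lex}a^*,\qquad f(z^{(k)})\to f^*,\qquad \|z^{(k)}-\xi(a^{(k)})\|\to0 .$$
The set $\{a:a\le_{\rm lex}a^*\}$ is closed. So every accumulation point of $\{a^{(k)}\}$ is the address of a minimizer and is at most $a^*$. It therefore equals $a^*$, and $z^{(k)}\to y^*:=\xi(a^*)$.

*Basic feasibility.* This part follows the type of argument used in [13]. Suppose that $y^*$ has a feasible unit direction $v$ with $g(y^*)^Tv=-c<0$. Let $\omega$ be the modulus of continuity of $g$ on $C_b$. Fix $\rho=2^i\rho_0$ so large that
$$y':=y^*+\frac{c\,v}{\lambda+\rho}\in C,\qquad \frac{2G}\rho\,\omega\Big(\frac{2G}\rho\Big)\le\gamma:=\frac{c^2}{8(\lambda+\rho)} .$$

Consider the trial step from $z^{(k)}$ with this $\rho$. Inserting $y'-z^{(k)}$ into (2) gives $\liminf_k\mathrm{pred}\ge4\gamma$, so $\mathrm{pred}\ge2\gamma$ for large $k$. Also, $\mathrm{pred}\ge0$ implies $\|d\|\le2G/\rho$. Therefore
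$$f(y^+)-f(z^{(k)})\le-\mathrm{pred}-\tfrac\rho2\|d\|^2+\omega(\|d\|)\|d\|\le-\tfrac12\mathrm{pred}-\tfrac\rho2\|d\|^2 .$$

For large $k$, the run in line 3 of Algorithm 2 thus accepts its first step at this $\rho$ or at a smaller one. Since $\mathrm{pred}$ is nonincreasing in $\rho$, the accepted point has value at most $f(z^{(k)})-\gamma$. This is eventually below $f^*$, although the point lies in $E$. Hence $y^*$ is BF. ∎

### A.2 Proof of Lemma 4.1

The descent lemma gives $f(y^+)-f(y)\le-\mathrm{pred}-\frac{\rho-L}2\|d\|^2$. Every trial with $\rho\ge2L$ is therefore accepted. This proves the bounds on $\rho$ and on the number of evaluations. The acceptance test gives the first inequality in (3).

By (2), $y^+$ is BF for a quadratic whose gradient at $y^+$ is $g(y)+(H+\rho I)d$. At a fixed point, the residual is a 1-Lipschitz function of the gradient vector. Thus
$$\chi(y^+)\le\|g(y^+)-g(y)-(H+\rho I)d\|\le\Lambda\|d\|.$$

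Summing (3) gives $\sum\|d\|^2\le4e/\rho_0$, which proves (i). A step that does not end the run with success has $\|d\|>\varepsilon/\Lambda$. There are at most $4\Lambda^2e/(\rho_0\varepsilon^2)$ such steps, and their total length is at most $4\Lambda e/(\rho_0\varepsilon)$. This proves (ii) and (iii). ∎

### A.3 Proof of Theorem 4.2

(i) By construction, $\chi(y^{(k)})\le\varepsilon_k$. If the run in line 1 succeeds, then $\varepsilon_k=N^{-\theta}$. Otherwise it completes at least $\lfloor(N-1)/b\rfloor\ge N/(4b)$ steps. By (3), one of them has $\|d\|^2\le16b\Delta/(\rho_0N)$. Hence $\chi(w)\le4\Lambda\sqrt{b\Delta/(\rho_0N)}$.

(ii) By line 5 and Theorem 4.1, it suffices to find successful runs whose end points approach $z^{(k)}$. We use
$$\varepsilon_k\ge N^{-1/2},\qquad\varepsilon_k\ge N^{-p/m}.\tag{4}$$
Every run stays in $E$, so Lemma 4.1 applies with $e=f(v)-f^*$. Let $Z$ be the connected component of $\operatorname{argmin}_Ef$ that contains $y^*$.

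CASE 1: $Z=\{y^*\}$. For the run in line 3 we have $e=f(z^{(k)})-f^*\to0$. By (4) and Lemma 4.1(ii), it succeeds for large $k$.

Let $T_k$ consist of $z^{(k)}$ and the accepted points of this run. Every subsequence of $\{T_k\}$ has a further subsequence that converges in the Hausdorff metric to a compact set $T$. We have $y^*\in T\subseteq\operatorname{argmin}_Ef$.

The set $T$ is connected. Otherwise it would split into two nonempty compact parts at positive distance, and the runs would have to jump between small neighborhoods of these parts. This is impossible, because their step lengths tend to zero by Lemma 4.1(i).

Hence $T=\{y^*\}$, and the end points converge to $y^*$.

CASE 2: $Z\ne\{y^*\}$. Fix $i$ so large that $\delta=2^{-i}$ is smaller than $\max_{y\in Z}\|y-y^*\|_\infty$ and than every nonzero $|y_j^*|$.

For large $k$, the connected set $Z$ has points both inside and outside the cube of radius $\delta$ around $z^{(k)}$. It therefore contains a point $\bar y$ with $\|\bar y-z^{(k)}\|_\infty=\delta$, say $\bar y_j=z_j^{(k)}\pm\delta$. Since $|z^{(k)}_j|\to|y^*_j|\ne\delta$ for every $j$, we have $\bar y_j\neq0$ for large $k$. So $j$ is a free coordinate of any active cell containing $\bar y$. Thus one of the sections contains a point with value $f^*$.

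Interpolation at $p$ equispaced nodes on an interval of length $h$ has error $O(h^p)$ under Assumption 3. Its operator norm depends only on $p$. Applying this in one coordinate at a time bounds the error on every piece by $O((\delta/M)^p)$.

For large $k$ we have $M\ge c_1(N/i^2)^{1/m}$. The section search therefore returns a point $v$ with
$$e=f(v)-f^*\le\gamma_iN^{-p/m}\le\gamma_i\varepsilon_k,\qquad\gamma_i:=c_2\,2^{-ip}\,i^{2p}.$$
The positive constants $c_1,c_2$ do not depend on $i$ or $k$.

By (4), the budget required in Lemma 4.1(ii) is $O(\sqrt N)$, which is below $N_i$ for large $k$. So the run from $v$ succeeds. Since $e\to0$, Lemma 4.1(iii) gives
$$\limsup_{k\to\infty}\|y^{(k)}-z^{(k)}\|\le\sqrt n\,2^{-i}+4\Lambda\gamma_i/\rho_0 .$$
The right side tends to zero as $i\to\infty$.

(iii) The first accepted step from $z^{(k)}$ has $\rho\le\bar\rho$ and $\mathrm{pred}\le2(f(z^{(k)})-f^*)$. By (2), every $y'\in C$ satisfies
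$$-g(z^{(k)})^T(y'-z^{(k)})-\tfrac{\lambda+\bar\rho}2\|y'-z^{(k)}\|^2\le2\big(f(z^{(k)})-f^*\big).$$
Let $k\to\infty$. ∎

### A.4 Proof of Theorem 5.1

Here $m=s-1\ge2$. Write $y=(t,x,w)\in\mathbb R\times\mathbb R^m\times\mathbb R^{n-s}$. We construct a random objective
$$f(y)=F_\infty(t,x)+\sum_iw_i .$$
Its points of small residual that a method can find will lie alternately near $t=0$ and near $t=1$. Revealing one random layer per query is a standard lower-bound device; see, for example, [6].

Let $P$ be the projection onto $[0,1]^s$, and put
$$\pi_F(t,x)=\|(t,x)-P((t,x)-\nabla F(t,x))\| .$$
This continuous function vanishes exactly at the stationary points of $F$ on the cube.

If $w\ne0$, then $\chi(y)\ge1$. If $w=0$, then $I(y)$ contains the first $s$ indices, so $\chi(y)\ge\pi_{F_\infty}(t,x)$. Hence
$$\chi(y)\ge\min\{1,\pi_{F_\infty}(t,x)\}\qquad(y\in C).\tag{5}$$

We use two standard facts about smooth diffeomorphisms of $\mathbb R^m$, $m\ge2$, that equal the identity outside a compact subset of an open ball $O$.

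* They can map any finite list of distinct points of $O$ to any other such list of the same length [9].
* They can map any closed ball in $O$ onto any other, by shrinking, translating and expanding it.

**Step 1: the invariant.** Let $F$ be smooth on $\mathbb R\times\mathbb R^m$, and let $\Psi$ be a diffeomorphism of $\mathbb R^m$. Put $D_a=\{x:\|\Psi(x)\|\le a\}$. Call $(F,\Psi)$ *admissible* if the following hold.

* (a) $D_3\subset(0,1)^m$, and $F(t,x)=A(\|\Psi(x)\|)$ for $x\in D_3$, where $A$ is smooth, $A'=0$ on $[0,1]$ and $A'>0$ on $(1,3]$.
* (b) $F$ has no stationary point on the cube with $x\notin D_1$.

Start with $\Psi_0(x)=12(x-\frac12\mathbf 1)$ and $F_0=A(\|\Psi_0\|)$, where $A'=0$ on $[0,1]$ and $A'>0$ on $(1,\infty)$. Outside $D_1$, moving $x$ toward $\frac12\mathbf 1$ is a feasible descent direction, so this pair is admissible.

Stage $k\ge1$ turns $(F,\Psi)=(F_{k-1},\Psi_{k-1})$ into a random pair $(F_k,\Psi_k)$. Every stage has finitely many outcomes. All numerical parameters below can therefore be chosen common to all outcomes and histories.

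**Step 2: the candidate balls.** Let $\sigma(t)=t$ for even $k$, and $\sigma(t)=1-t$ for odd $k$. For an integer $N$ to be chosen, put
$$\eta=2r(N),\qquad T=N+1,\qquad J=2^kT.$$

The interior of $D_1$ contains disjoint closed balls $Q_1,\dots,Q_J$ of radius $cJ^{-1/m}$, with $c>0$ independent of $N$. Let $Q_j'$ be the concentric open ball of half that radius. Choose smooth functions $\varphi_j,\psi$ with values in $[0,1]$ such that:

* $\varphi_j=1$ on $Q_j'$, $\varphi_j$ is supported in $Q_j$, and $\|\varphi_j\|_{C^p}=O(J^{p/m})$;
* $\psi=1$ on $D_2$, $\psi$ is supported in $D_3$, and $\psi$ does not depend on $N$.

By (b) and compactness, $\pi_F\ge\mu>0$ at the points of the cube with $x\notin D_2$. By hypothesis, $\eta J^{p/m}\to0$ as $N\to\infty$. We can therefore fix $N=N^{(k)}$, larger than at all earlier stages, such that on the cube and for all $j$,
$$\|\eta\sigma(\psi-\varphi_j)\|_{C^p}\le2^{-k},\qquad\eta+\eta\|\nabla(\sigma\psi)\|_\infty\le\mu.\tag{6}$$

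**Step 3: hiding one ball.** Let $O_i$ be the open ball of radius $2^{-i}$ around $0$, and set $\Xi_0=\Psi$. We construct random diffeomorphisms $\Xi_1,\dots,\Xi_T$ such that $U_i:=\Xi_i^{-1}(O_i)$ meets every $Q_j'$. This holds for $i=0$.

Given $\Xi_i$, choose $J$ distinct points in each of the disjoint nonempty open sets $\Xi_i(Q_j')\cap O_i$. Arrange them into $J$ disjoint groups, each containing one point for every $j$. Then apply the following maps, both compactly supported in $O_i$.

1. Move the groups into the interiors of $J$ disjoint closed balls in $O_i$, one group per ball.
2. Select one of these balls uniformly at random and map it onto $\overline O_{i+1}$.

Let $\Xi_{i+1}$ be $\Xi_i$ followed by these two maps. Then $U_{i+1}$ meets every $Q_j'$. Moreover, given the previous choices, the $J$ possible sets $\overline U_{i+1}$ are pairwise disjoint.

Finally, draw $j^*\in\{1,\dots,J\}$ uniformly and independently. Let $\Xi$ be $\Xi_T$ followed by a diffeomorphism, compactly supported in $O_T$, that sends a point of $\Xi_T(Q'_{j^*})\cap O_T$ to $0$. By construction,
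$$\Xi=\Xi_i\quad\text{outside }U_i\qquad(0\le i\le T).\tag{7}$$

**Step 4: the new pair.** Choose $\tau\in(0,1/3)$ so small that $\{\|\Xi\|\le3\tau\}\subset Q'_{j^*}$ for every outcome. Let $\beta$ be smooth, constant on $[0,\tau]$ and zero on $[2,\infty)$, with $\beta'>0$ on $(\tau,2)$. Put $q=\beta(\|\Xi\|)$, which is supported in $D_2$. Choose $\kappa>0$ with $\|\kappa q\|_{C^p}\le2^{-k}$ for every outcome, and define
$$F_k=F+\eta\,\sigma(t)\big(\psi(x)-\varphi_{j^*}(x)\big)+\kappa q(x),\qquad\Psi_k=\Xi/\tau .$$

On $\{\|\Psi_k\|\le3\}\subset Q'_{j^*}$ we have $F_k=A(0)+\kappa\beta(\tau\|\Psi_k\|)$. This gives (a).

To prove (b), let $(t,x)$ be stationary for $F_k$. Since $F_k=F$ outside $D_3$, we have $x\in D_3$, and so $\nabla_xF_k(t,x)=0$.

The function $\psi-\varphi_{j^*}$ is nonnegative. If it is positive at $x$, stationarity in $t$ forces $\sigma(t)=0$. If it vanishes at $x$, so does its gradient. In both cases $\nabla_x(F+\kappa q)=0$.

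On $D_3\setminus D_1$, the function $F+\kappa q$ depends only on $\|\Psi\|$ and has a positive derivative in it. Hence $x\in D_1$. There $\nabla F=0$ and $\|\Xi\|\le1$, so $\nabla q(x)=0$ gives $\|\Xi(x)\|\le\tau$. This proves (b).

The increments $F_k-F_{k-1}$ are affine in $t$, vanish for $x$ outside $(0,1)^m$, and are summable in $C^p$ on the cube. Thus $F_\infty=\lim_kF_k$ is $C^p$ on $\mathbb R^s$. All increments after stage $k$ vanish for $x\notin Q_{j^*}$.

**Step 5: the residual outside the hidden ball.** Let $(t,x)$ lie in the cube, with $x\notin Q_{j^*}$.

If $x\in D_2$, then $\partial_tF_\infty=\eta\sigma'$, so $\pi_{F_\infty}\ge\min\{\eta,\sigma(t)\}$. If $x\notin D_2$, then $F_\infty=F+\eta\sigma\psi$ near $(t,x)$, and (6) gives $\pi_{F_\infty}\ge\eta$. Together with (5), this yields
$$\chi(y)\ge\min\{2r(N^{(k)}),\sigma(t)\}\qquad\text{for all }y\in C\text{ with }x\notin Q_{j^*}.\tag{8}$$

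**Step 6: the ball is not found in time.** Condition on the random seed of the method and on the stages before $k$. Count the reported point $y_N$ as query number $T$. Simulate the method by answering its $i$th query with the germ of
$$F+\eta\sigma\psi+\kappa\beta(\|\Xi_i\|)+\sum_jw_j .$$

Let $x_i$ be the $x$-part of the $i$th simulated query. It depends only on the random choices that define $\Xi_1,\dots,\Xi_{i-1}$. By the disjointness in Steps 2 and 3,
$$\Pr(x_i\in\overline U_i)\le1/J,\qquad\Pr(x_i\in Q_{j^*})\le1/J .$$
With probability at least $1-2T/J=1-2^{1-k}$, none of these events occurs for $i\le T$.

In that case, (7) shows that every simulated answer is the true germ of $f$. The simulated and true runs then coincide, and (8) applies to $y_{N^{(k)}}$.

By the Borel–Cantelli lemma, almost surely (8) applies to $y_{N^{(k)}}$ for all large $k$. Suppose that, in addition, $\chi(y_N)\le r(N)$ for all large $N$. Then the first coordinate $t_k$ of $y_{N^{(k)}}$ satisfies $\sigma(t_k)\le r(N^{(k)})\to0$. So $t_k\to0$ along even $k$ and $t_k\to1$ along odd $k$, and $\{y_N\}$ does not converge.

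By Fubini's theorem, some fixed realization of $f$ has the stated property for almost every seed. ∎
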